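# When Does a Deep Dispersion Matrix Force a Deep Point?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) defined a depth for dispersion matrices through the difference $X-X'$ of two independent observations, with no reference to location. We ask whether a matrix that is deep in this sense forces the existence of a point of large Tukey depth. Suppose that, after one linear standardization, every projection of $X-X'$ has absolute value in $[1,K]$ with probability at least $\beta>0$. We prove that some point has Tukey depth at least $c(\beta)K^{-2\lfloor 1/\beta\rfloor}$, whatever the dimension $p$. When $1/\beta$ is not an integer and $K$ is large, the worst case has exact order $\max\{1/p,K^{-2\lfloor 1/\beta\rfloor}\}$. For every bounded even score that is continuous at zero and has a limit at infinity, we find the level of dispersion outlyingness below which a dimension-free bound holds. This level is zero for the usual monotone scores. We also show that if $X-X'$ has elliptical directions, then some point has Tukey depth at least $1/36$. Dimension-free breakdown bounds follow for Tukey's median and, under a condition on the scale, for Zhang's deepest points with bounded, odd, monotone scores. The distribution of $X$ need not be symmetric or have any moments.

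*Key words and Phrases:* Centerpoint theorem, dispersion depth, pairwise differences, Tukey's median, breakdown point.

*AMS subject classification:* 62H05, 62G35, 52A35.

*Short running title:* Deep Matrices and Deep Points

## 1 Introduction

Every distribution on $R^p$ has a point whose Tukey (1975) depth is at least $1/(p+1)$, and the vertices of a simplex show that no more can be guaranteed (Rado, 1946; Donoho and Gasko, 1992). The maximal depth controls the breakdown point of Tukey's median, so bounds that do not deteriorate with $p$ are valuable. They are known under halfspace symmetry, and under log-concavity and related convexity conditions (Grünbaum, 1960; Caplin and Nalebuff, 1991; see Nagy, Schütt and Werner, 2019, for a survey). They are also known under moment conditions, through inequalities of Paley–Zygmund or Berry–Esseen type (see, for example, Hayakawa, Lyons and Oberhauser, 2023).

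Zhang (2002) extended Tukey's depth by means of a score function, and introduced depths for dispersion matrices alongside those for location. One of these is built from pairwise differences and is recommended for problems in which location is hard to estimate. That paper treats the location and dispersion depths separately, and its breakdown results assume an elliptic model. This leaves a natural question. *Can a distribution have a deep dispersion matrix, judged from its differences alone, and yet have no deep point?* The difference $X-X'$ is always symmetric, so it may seem to say nothing about how lopsided $X$ is.

We show that it says a good deal, and that the answer depends on the score. For Zhang's sign score, a matrix can have depth arbitrarily close to the maximum while every point has Tukey depth at most $1/p$. For a score that counts the differences falling in a window, any nontrivial dispersion depth forces a dimension-free Tukey depth. The bound is a power of the ratio of the endpoints of the window. The exponent is a step function of the fraction of differences in the window, and it is optimal away from the jumps. For two quantile scores used together, and for the logarithmic score, we also obtain bounds of optimal order.

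The basic idea is as follows. If no point has depth $\delta$, then finitely many halfspaces, each of probability less than $\delta$, cover the space. A typical observation lies in only a small share of them. We deduce that the projections of a typical difference on their normals are concentrated on a small share of the normals. A normal drawn at random therefore sees the difference about $\sqrt\delta$ times shorter than a Gaussian combination of the normals does. Between these two directions we place several others, which see the same difference on well separated scales. They cannot all have much probability in one window.

The scatter halfspace depth of Chen, Gao and Ren (2018) and Paindaveine and Van Bever (2018) is the best known relative of Zhang's dispersion depth. Nagy (2020) related it to the Tukey regions and argued that it is especially suited to symmetric distributions. For these the existence of a deep point is not in question.

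The closest technique comes from robust mean estimation. Suppose that a given point is close to most of the data in every projection. Gaussian combinations of directions then yield a reweighting of the data with bounded covariance (Depersin and Lecué, 2022; Hopkins, Li and Zhang, 2020, Section 5), as in the factorization theorems of Nikishin and Maurey (see Maurey, 1974). Such a reweighting can be combined with a moment inequality to bound the depth. A different reweighting is used to construct centerpoints in the preprint arXiv:2612.19446. We borrow the Gaussian combination from the first line of work. In our setting, however, no center is given, the window may hold an arbitrarily small fraction of the differences, and the rest are unrestricted. The main new tool is Lemma 4.2, which involves no scale at all.

Section 2 states the depth bounds and their sharpness. Section 3 gives the consequences for breakdown. All proofs are in Section 4. Throughout, $X$ and $X'$ are independent with distribution $F$ on $R^p$, and $Z=X-X'$. We write $a^\tau$ for the transpose of $a$, $I_A$ for the indicator of $A$, and $\|a\|_\Sigma=\sqrt{a^\tau\Sigma a}$ for a positive definite matrix $\Sigma$.

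## 2 Dispersion depth and the maximal Tukey depth

Tukey's depth and its maximal value are

$$D_T(\theta)=\inf_{\|a\|=1}P\{a^\tau(X-\theta)\ge0\},\qquad d(F)=\sup_\theta D_T(\theta).$$

For an even score $g$, the population versions of Zhang's location-free outlyingness and depth of $\Sigma$ are

$$O_{ug}(\Sigma)=\sup_{a\neq0}\big|E\,g(a^\tau Z/\|a\|_\Sigma)\big|,\qquad D_{ug}(\Sigma)=\frac1{1+O_{ug}(\Sigma)}.$$

### 2.1 The window score

Let $K>1$ and $g(z)=1-I_{[1\le|z|\le K]}$. Then $O_{ug}(\Sigma)\le1$ for all $\Sigma$. For $0<\beta\le1$, the inequality $O_{ug}(\Sigma)\le1-\beta$ is the following condition.

**(W).** $P\{\|a\|_\Sigma\le|a^\tau Z|\le K\|a\|_\Sigma\}\ge\beta$ for all $a\ne0$.

**Theorem 2.1** *Let $0<\beta\le1$ and $k=\lfloor1/\beta\rfloor$.*

*(i) If* **(W)** *holds for some $\Sigma$ and some $K>1$, then*

$$d(F)\ \ge\ \left(\frac{(k+1)\beta-1}{6k}\right)^2(3K)^{-2k}.\tag{2.1}$$

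*(ii) Suppose that $1/\beta$ is not an integer. There are constants $K_0$ and $C$, depending only on $\beta$, with the following property. For every $p\ge1$ and $K\ge K_0$, some $F$ with a density on $R^p$ satisfies* **(W)** *for some $\Sigma$ and has*

$$d(F)\le\max\{1/p,\ CK^{-2k}\}.$$

The right side of (2.1) is positive because $(k+1)\beta>1$. Since also $d(F)\ge1/(p+1)$, the smallest possible value of $d(F)$ under **(W)** has order

$$\max\{1/p,\ K^{-2\lfloor1/\beta\rfloor}\}\tag{2.2}$$

when $1/\beta$ is not an integer and $K\ge K_0$, with constants depending only on $\beta$. Thus the dimension in the centerpoint theorem can be replaced by a multiple of $K^2$ if the window holds more than half of the differences, by a multiple of $K^4$ if it holds more than a third, and so on.

**Remark 2.1** Part (i) applies to any data set. Suppose that in every direction a fraction at least $\beta'$ of the $n(n-1)/2$ differences lies in the window, which says that the sample outlyingness of $\Sigma$ is at most $1-\beta'$. Then the empirical distribution satisfies **(W)** with $\beta=(1-1/n)\beta'$.

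**Remark 2.2** When $1/\beta$ is an integer, (2.1) holds but we do not know the exact order. We make no claim that the numerical constants in this paper are optimal.

### 2.2 Other bounded scores

Let $g$ be bounded, Borel, even and continuous at $0$, with a limit $g(\infty)$ as $|z|\to\infty$. Denote by $\omega_g$ the distance from $0$ to the closed interval with endpoints $g(0)$ and $g(\infty)$. This number is the threshold for our question.

**Theorem 2.2** *Let $g$ be as above.*

*(i) For every $0\le\omega<\omega_g$ there is a constant $c(g,\omega)>0$, not depending on $p$, such that $d(F)\ge c(g,\omega)$ whenever $O_{ug}(\Sigma)\le\omega$ for some $\Sigma$.*

*(ii) For every $p$ and every $\epsilon>0$, some $F$ with a density on $R^p$ has $O_{ug}(I_p)\le\omega_g+\epsilon$ and $d(F)\le1/p$.*

The sign score $g(z)=\mathrm{sign}(|z|-1)$ has $\omega_g=0$. So does every score in this class that is monotone in $|z|$ and changes sign. For such a score, a matrix of depth arbitrarily close to $1$ does not improve the order of the centerpoint bound. Two monotone scores used together do improve it.

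**Theorem 2.3** *Let $0<\beta_0<\beta_1<1$ and $K>0$.*

*(i) Suppose that for some $\Sigma$ and all $a\neq0$,*

$$P\{|a^\tau Z|<\|a\|_\Sigma\}\le\beta_0,\qquad P\{|a^\tau Z|\le K\|a\|_\Sigma\}\ge\beta_1.\tag{2.3}$$

*Then $d(F)\ge(\beta_1-\beta_0)^2/(36K^2)$.*

*(ii) Let $C=27/\{\beta_0^2(1-\beta_1)\}$. For every $p$ and every $K\ge\sqrt C$, some $F$ with a density on $R^p$ satisfies (2.3) for some $\Sigma$ and has $d(F)\le\max\{1/p,2C/K^2\}$.*

**Remark 2.3** Put $g_j(z)=\alpha_j-I_{[|z|\le1]}$ for $j=0,1$. If $O_{ug_j}(\Sigma_j)\le\epsilon$ for both $j$, and $K^2\Sigma_0-\Sigma_1$ is nonnegative definite, then (2.3) holds with $\Sigma=\Sigma_0$, $\beta_0=\alpha_0+\epsilon$ and $\beta_1=\alpha_1-\epsilon$. In terms of quartiles, if both the lower and the upper quartile of $|a^\tau Z|/\|a\|_\Sigma$ lie in $[1,K]$ for every $a$, then $d(F)\ge1/(144K^2)$.

### 2.3 The logarithmic score and elliptical differences

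The logarithm is a monotone score that suffices by itself. For this score, finiteness of $O_{ug}(\Sigma)$ is understood to include the integrability of $\log|a^\tau Z|$ for every $a\ne0$.

**Theorem 2.4** *Let $g(z)=\log|z|$.*

*(i) If $O_{ug}(\Sigma)\le\omega<\infty$ for some $\Sigma$, then $d(F)\ge e^{-4\omega}/36$.*

*(ii) For every $p$ and every $\omega\ge2$, some $F$ with a density on $R^p$ has $O_{ug}(\Sigma)\le\omega$ for some $\Sigma$ and $d(F)\le\max\{1/p,260e^{-4\omega}\}$.*

Following Randles (1989), we say that $Z$ has *elliptical directions* if, for some $\Sigma$, the conditional law of $\Sigma^{-1/2}Z/\|\Sigma^{-1/2}Z\|$ given $Z\ne0$ is uniform on the unit sphere. This holds whenever $Z$ is elliptically distributed and not identically zero.

**Theorem 2.5** *If $X-X'$ has elliptical directions, then $d(F)\ge1/36$ in every dimension.*

Here $X$ itself can be skewed and heavy-tailed. For example, take an $\alpha$-stable law, $0<\alpha<2$, whose spectral measure is uniform on a hemisphere. It is not centrally symmetric, but its characteristic function has a radial modulus, so $Z$ is spherical.

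**Remark 2.4** The ellipsoid in these results cannot be replaced by an arbitrary symmetric convex body. Let the coordinates of $X$ be independent with the totally skewed $1$-stable characteristic function $\exp\{-|t|-(2i/\pi)t\log|t|\}$. Then $a^\tau Z$ has the law of $(\sum_j|a_j|)Z_1$, so all projections of $Z$ agree up to a norm. The average of the coordinates of $X$ has the law of $X_1+(2/\pi)\log p$. If some coordinate of $\theta$ is at least $\pi^{-1}\log p$, project on that coordinate, and otherwise project on the average. This gives

$$d(F)\le P\{|X_1|\ge\pi^{-1}\log p\}\to0\qquad(p\to\infty).$$

The same logarithmic drift underlies the example of Ribe (1979) in functional analysis.

## 3 Breakdown behavior without symmetry

Let $F_\varepsilon=(1-\varepsilon)F+\varepsilon H$, where $H$ is any distribution on $R^p$. The asymptotic breakdown point of a location depth at $F$ is the infimum of those $\varepsilon$ for which the deepest points of $F_\varepsilon$, taken over all $H$, form an unbounded set. For a score $g$ and a univariate scale functional $s$, Zhang's deepest points minimize

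$$O_g(F_\varepsilon,\theta)=\sup_{\|a\|=1}\left|\int g\big(a^\tau(x-\theta)/s(F_\varepsilon^a)\big)\,dF_\varepsilon(x)\right|,$$

where $F^a_\varepsilon$ is the projection of $F_\varepsilon$ in direction $a$. The next proposition uses the argument of Donoho and Gasko (1992), to whom part (i) is due.

**Proposition 3.1** *Write $d=d(F)$.*

*(i) Tukey's median has breakdown point at least $d/(1+d)$.*

*(ii) Let $g$ be bounded, odd, nondecreasing and not identically zero. Suppose that for each $\varepsilon<1/3$ the scales $s(F_\varepsilon^a)$ are positive, and are bounded above uniformly in $H$ and $\|a\|=1$. Then the deepest points of $O_g$ have breakdown point at least $d/(2+d)$.*

Each lower bound of Section 2 therefore gives a dimension-free breakdown bound. If $X-X'$ has elliptical directions, the two bounds are $1/37$ and $1/73$. For Tukey's median the window condition gives the exact order.

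**Corollary 3.1** *Suppose that $1/\beta$ is not an integer and $K\ge K_0(\beta)$. Over all $F$ on $R^p$ that satisfy* **(W)** *for some $\Sigma$, the infimum of the breakdown point of Tukey's median has the order (2.2), with constants depending only on $\beta$.*

## 4 Technical proofs

Replacing $X$ by $\Sigma^{-1/2}X$ does not change $d(F)$. In proving the lower bounds we may therefore take $\Sigma=I_p$. In the first three lemmas, $\delta$ is any number greater than $d(F)$.

**Lemma 4.1** *There are unit vectors $a_1,\dots,a_m$, numbers $t_1,\dots,t_m$, and positive weights $\lambda_i$ summing to $1$, such that the functions $y_i(x)=a_i^\tau x-t_i$ satisfy*

$$P\{y_i(X)>0\}<\delta\quad(1\le i\le m),\qquad\sum_i\lambda_iy_i(x)>0\quad(x\in R^p).$$

**Proof.** For each $\theta$ there is a unit vector $a$ with $P\{a^\tau X\ge a^\tau\theta\}<\delta$. Then $P\{a^\tau X>t\}<\delta$ for some $t<a^\tau\theta$. So every point lies in an open halfspace of probability less than $\delta$.

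The complement of a large closed cube is covered by $2p$ such halfspaces, and the cube is covered by finitely many. We obtain a finite system $a_i^\tau x\le t_i$ with no solution. By Farkas' lemma there are $\lambda_i\ge0$ with $\sum\lambda_ia_i=0$ and $\sum\lambda_it_i<0$. Discard the zero weights and normalize the others. □

Write $\langle f\rangle=\sum_i\lambda_if_i$ for $f\in R^m$. For $z\in R^p$ define

$$\sigma(z)=\Big\{\sum_i\lambda_i(a_i^\tau z)^2\Big\}^{1/2},\qquad\rho(z)=\frac{\sum_i\lambda_i|a_i^\tau z|}{\sigma(z)},$$

with $\rho(z)=1$ when $\sigma(z)=0$. Then $0\le\rho\le1$.

**Lemma 4.2** $E\rho(Z)^2\le10\delta$.

**Proof.** Let $y=(y_i(X))_i$ and $y'=(y_i(X'))_i$, so that $y_i-y_i'=a_i^\tau Z$. Operations on these vectors are coordinatewise. Put $N=\langle y^+\rangle$ and $N'=\langle y'^+\rangle$. By Lemma 4.1, $\langle y^-\rangle<N$ and $\langle y'^-\rangle<N'$. Hence $N,N'>0$ and

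$$\langle|y-y'|\rangle\le2(N+N').\tag{4.1}$$

Define

$$u=\frac{\langle y^+I_{[y'>0]}\rangle}{N},\qquad u'=\frac{\langle y'^+I_{[y>0]}\rangle}{N'},\qquad v=\frac{u+u'}2,\qquad\nu=\langle I_{[y>0\text{ or }y'>0]}\rangle.$$

All four lie in $[0,1]$. Independence gives $E(u\mid X)\le\delta$ and $E(u'\mid X')\le\delta$, so $Ev\le\delta$. Also $E\nu\le2\delta$.

Next,

$$\langle\min(y^+,y'^+)\rangle\le\min(Nu,N'u')\le\sqrt{NN'}\sqrt{uu'}\le(N+N')v/2.$$

Since $|y^+-y'^+|=y^++y'^+-2\min(y^+,y'^+)$, it follows that

$$(1-v)(N+N')\le\langle|y^+-y'^+|\rangle\le\big\langle|y-y'|\,I_{[y>0\text{ or }y'>0]}\big\rangle\le\sqrt\nu\,\sigma(Z),\tag{4.2}$$

where the last step is the Cauchy–Schwarz inequality.

If $\sigma(Z)>0$, then (4.1) and (4.2) give $(1-v)\rho(Z)\le2\sqrt\nu$. If $\sigma(Z)=0$, then (4.2) forces $v=1$, and the same inequality holds. As $\rho\le1$,

$$\rho(Z)^2=(1-v)^2\rho(Z)^2+(2v-v^2)\rho(Z)^2\le4\nu+2v.$$

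Taking expectations gives the bound $8\delta+2\delta$. □

**Lemma 4.3** *There is a pair $(A,B)$ of random unit vectors, independent of $Z$, with the following properties.*

*(i) For every $t>0$,*

$$P\{A^\tau Z\ne0,\ |B^\tau Z|\le t|A^\tau Z|\}\le6t\sqrt\delta.$$

*(ii) Suppose that $P\{Z\neq0\}>0$ and that*

$$\ell(a)=E\big\{\log(|a^\tau Z|/\|Z\|)\,\big|\,Z\ne0\big\}$$

*is bounded on the unit sphere. Then $E\ell(B)-E\ell(A)\ge-\log(6\sqrt\delta)$.*

**Proof.** Let $A=a_i$ with probability $\lambda_i$. Let $G=\sum_i\sqrt{\lambda_i}\,\xi_ia_i$, where the $\xi_i$ are standard normal, and take $A$, the $\xi_i$ and $Z$ independent. Then $G\ne0$ almost surely and $E\|G\|^2=1$. Set $B=G/\|G\|$.

(i) Fix $z$ with $\sigma(z)>0$. The variable $\zeta=G^\tau z/\sigma(z)$ is standard normal. We can write $G=\zeta h+G_0$, where $h$ is a fixed vector, $G_0$ is centered and independent of $\zeta$, and $\|h\|^2+E\|G_0\|^2=1$.

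Let $0<r<1$, and let $Q$ be the probability of the event $|B^\tau z|\le r\sigma(z)$. On this event $|\zeta|\le r\|G\|\le r|\zeta|+r\|G_0\|$. Conditioning on $G_0$ and bounding the normal density gives $Q\le\sqrt{2/\pi}\,r/(1-r)$. Hence

$$Q=(1-r)Q+rQ\le(1+\sqrt{2/\pi})\,r.$$

This bound is trivially true for $r\ge1$ as well.

Apply it with $r=t|A^\tau z|/\sigma(z)$ on $\{A^\tau z\neq0\}$, and average over $A$ and then over $Z$. Values of $z$ with $\sigma(z)=0$ have $A^\tau z=0$ and contribute nothing. By Lemma 4.2 the probability in (i) is at most

$$(1+\sqrt{2/\pi})\,t\,E\rho(Z)\le(1+\sqrt{2/\pi})\sqrt{10}\,t\sqrt\delta\le6t\sqrt\delta.$$

(ii) Condition on $Z\neq0$. Since $\ell$ is finite, $A^\tau Z\ne0$ and $\sigma(Z)>0$ almost surely. The logarithm in the definition of $\ell$ is nonpositive, so Tonelli's theorem applies. It shows that

$$\log\frac{|B^\tau Z|}{|A^\tau Z|}=\log\frac{|G^\tau Z|}{\sigma(Z)}-\log\|G\|-\log\frac{|A^\tau Z|}{\sigma(Z)}\tag{4.3}$$

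is integrable, with mean $E\ell(B)-E\ell(A)$.

The first logarithm on the right has mean $-\frac12\log(2e^\gamma)$, where $\gamma$ is Euler's constant. The second is integrable, because $\|G\|\ge|a_1^\tau G|$, and has mean at most $0$ by Jensen's inequality. Again by Jensen's inequality, the third has mean at most $\log E\{\rho(Z)\mid Z\ne0\}$. Since $\rho\le1=\rho(0)$, we have $E\{\rho(Z)\mid Z\neq0\}\le E\rho(Z)\le\sqrt{10\delta}$.

The mean of (4.3) is therefore at least $-\frac12\log(20e^\gamma\delta)$, and $20e^\gamma<36$. □

All the sharpness statements use one family of examples. Let $1\le q\le p$, let $e_1,\dots,e_p$ be the standard basis, and put $w=e_1+\dots+e_q$. Let $J$ be uniform on $\{1,\dots,q\}$ and let $U$ be independent and uniform on $[-\frac12,\frac12]^p$. Define

$$V=e_J+q^{-1}(U-w/2).$$

**Lemma 4.4** *(i) For any positive random variable $R$ independent of $V$, the law $F$ of $RV$ has a density and satisfies $d(F)\le1/q$. The breakdown point of Tukey's median at $F$ is at most $1/(q+1)$.*

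*(ii) For every unit vector $a$, the variable $a^\tau V$ has a density bounded by $\sqrt2\,q$, and*

$$E(a^\tau V)^2\le4/q,\qquad\mathrm{Var}(a^\tau V)\le13/(12q).$$

**Proof.** (i) The vector $V$ has a density, and hence so does $RV$. For $i\le q$ we have $V_i\le0$ unless $J=i$. Also $w^\tau V>0$ almost surely. If $\theta_i>0$ for some $i\le q$, the halfspace $\{x:x_i\ge\theta_i\}$ has probability at most $1/q$. Otherwise $w^\tau\theta\le0$, and the halfspace $\{x:w^\tau x\le w^\tau\theta\}$ has probability $0$. Thus $d(F)\le1/q$.

Now contaminate $F$ by a mass $\varepsilon\ge1/(q+1)$ at $-rw$, with $r>0$. The same halfspaces show that every point has depth at most $\max\{(1-\varepsilon)/q,\varepsilon\}=\varepsilon$. So $-rw$ is a deepest point for every $r$.

(ii) Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence $a^\tau U$ has a density bounded by $\sqrt2$, which gives the first claim. The moment bounds follow from $E(a^\tau e_J)^2\le1/q$, $E(a^\tau U)^2=1/12$ and $|a^\tau w|\le\sqrt q$. □

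**Proof of Theorem 2.1.** (i) Take $\delta>d(F)$ and $(A,B)$ from Lemma 4.3. Replace $B$ by $-B$ when $A^\tau B<0$. This affects neither Lemma 4.3(i) nor the independence from $Z$. Put $L=3K$ and

$$C_0=A,\qquad C_j=A+L^{j-k}B\quad(1\le j\le k).$$

Then $1\le\|C_j\|\le2$. Let $E_j$ be the event $\|C_j\|\le|C_j^\tau Z|\le K\|C_j\|$. Conditioning on $(A,B)$ and using **(W)** gives $P(E_j)\ge\beta$.

Let $\Omega=\{|B^\tau Z|<L^k|A^\tau Z|\}$. By Lemma 4.3(i), $P(\Omega)\le6L^k\sqrt\delta$. Outside $\Omega$, the number $b=L^{-k}|B^\tau Z|$ satisfies

$$|C_0^\tau Z|\le b,\qquad(L^j-1)b\le|C_j^\tau Z|\le(L^j+1)b\quad(1\le j\le k).$$

For $1\le i<j$ we have $(L-1)(L^i+1)\le L^j-1$. Therefore, outside $\Omega$,

$$|C_j^\tau Z|\ge(L-1)|C_i^\tau Z|\qquad(0\le i<j\le k).$$

If both $E_i$ and $E_j$ occurred there, we would have $2K\ge L-1=3K-1$, which is false for $K>1$. So $\sum_{j=0}^kI_{E_j}\le1+kI_\Omega$. Taking expectations,

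$$(k+1)\beta\le1+6k(3K)^k\sqrt\delta.$$

Letting $\delta\downarrow d(F)$ gives (2.1).

(ii) Here $\beta<1/k$. Put

$$\eta=(1/k-\beta)/16,\qquad L=\eta K/2,\qquad q=\min\{p,\lfloor\eta^4L^{2k}/16\rfloor\}.$$

Choose $K_0$ so that $\eta^4L^{2k}\ge16$ for $K\ge K_0$. Then $L>1$ and $q\ge1$. Let

$$X=L^M\chi V,$$

where $M$, $\chi$ and $V$ are independent, $\chi$ is uniform on $[1,2]$, and $M\in\{1,\dots,k\}$ has $P\{M\le j\}=\sqrt{j/k}$. By Lemma 4.4,

$$d(F)\le1/q\le\max\{1/p,\,32\eta^{-4}L^{-2k}\},$$

which is the required bound. It remains to verify **(W)**.

Fix a unit vector $a$. Write $Y=a^\tau X$, $Y'=a^\tau X'$ and $W=\chi|a^\tau V|$, so that $|Y|=L^MW$. Set $r=\eta/q$ and $s=rL^k$. The choice of $q$ gives $s\ge4/(\eta\sqrt q)$. By Lemma 4.4(ii), $P\{W\le r\}\le3\eta$ and $P\{W>s\}\le\eta^2$. Thus the event $\Gamma=\{r<W\le s\}$ has probability at least $1-4\eta$.

Let $f_0=P\{|Y|\le s\mid W\}$ and $f_1=P\{|Y|\le Ls\mid W\}$. If $rL^{j-1}<W\le rL^j$ with $1\le j\le k$, then

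$$f_0^2=(k-j)/k,\qquad f_1^2=(k-j+1)/k.$$

In every case $f_1\ge f_0$. Hence $f_1\ge(f_0^2+I_\Gamma/k)^{1/2}$. Jensen's inequality for the Euclidean norm on $R^2$ now gives $(Ef_1)^2\ge(Ef_0)^2+P(\Gamma)^2/k$. For $T=\max(|Y|,|Y'|)$ this says that

$$P\{s<T\le Ls\}=(Ef_1)^2-(Ef_0)^2\ge1/k-8\eta.\tag{4.4}$$

We next exclude cancellation between $Y$ and $Y'$. Write $Y=\chi Y_0$, where $Y_0\ne0$ almost surely. The inequality $|Y-Y'|<\eta|Y|$ implies $|\chi-Y'/Y_0|<2\eta$. Given $(Y_0,Y')$, this has probability at most $4\eta$. By symmetry, $P\{|Y-Y'|<\eta T\}\le8\eta$.

Combining this with (4.4) and $|Y-Y'|\le2T$, we obtain

$$P\{\eta s\le|a^\tau Z|\le2Ls\}\ge1/k-16\eta=\beta.$$

Since $2Ls=K\eta s$ and $s$ does not depend on $a$, Condition **(W)** holds with $\Sigma=(\eta s)^2I_p$. □

**Proof of Theorem 2.2.** (i) Since $\omega_g>0$, we may change the sign of $g$ if necessary and assume that $\min\{g(0),g(\infty)\}=\omega_g$. Let $\epsilon=(\omega_g-\omega)/2$. Choose $0<r_0<r_1$ such that $g(z)\ge\omega_g-\epsilon$ whenever $|z|\notin[r_0,r_1]$. For a unit vector $a$ let $\beta_a=P\{r_0\le|a^\tau Z|\le r_1\}$. Then

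$$\omega\ge Eg(a^\tau Z)\ge\omega_g-\epsilon-2\beta_a\sup|g|,$$

so $\beta_a\ge\epsilon/(2\sup|g|)$. Apply Theorem 2.1(i) with the matrix $r_0^2I_p$ and $K=r_1/r_0$.

(ii) Choose $\alpha\in[0,1]$ with $|\alpha^2g(0)+(1-\alpha^2)g(\infty)|=\omega_g$. Take $X=RV$ with $q=p$, where $R=r$ with probability $\alpha$ and $R=1/r$ otherwise. Then $d(F)\le1/p$.

Let $r\to0$. With probability $\alpha^2$ both observations use the multiplier $r$. In that case $Z\to0$ uniformly, because $V$ is bounded. In the other cases $a^\tau Z$ has a conditional density bounded by $\sqrt2\,pr$, so $|a^\tau Z|\to\infty$ in probability, uniformly in $\|a\|=1$. Hence $Eg(a^\tau Z)\to\alpha^2g(0)+(1-\alpha^2)g(\infty)$ uniformly in $a$. □

**Proof of Theorem 2.3.** (i) Take $\delta>d(F)$ and $(A,B)$ from Lemma 4.3. By (2.3), the event $\{|A^\tau Z|\ge1,\ |B^\tau Z|\le K\}$ has probability at least $\beta_1-\beta_0$. By Lemma 4.3(i), its probability is at most $6K\sqrt\delta$. Let $\delta\downarrow d(F)$.

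(ii) Take $X=V$ with $q=\min\{p,\lfloor K^2/C\rfloor\}$, and put $r=\beta_0/(3q)$. By Lemma 4.4(ii), for every unit vector $a$,

$$P\{|a^\tau Z|<r\}\le3qr=\beta_0,\qquad P\{|a^\tau Z|>Kr\}\le\frac{3}{qK^2r^2}=\frac{27q}{\beta_0^2K^2}\le1-\beta_1.$$

So (2.3) holds with $\Sigma=r^2I_p$, and $d(F)\le1/q\le\max\{1/p,2C/K^2\}$. □

**Proof of Theorem 2.4.** (i) The assumption implies that $Z\ne0$ almost surely. It also implies that $\log\|Z\|$ is integrable, since $|Z_1|\le\|Z\|\le\sqrt p\max_j|Z_j|$. Thus $\ell(a)=E\log|a^\tau Z|-E\log\|Z\|$ takes its values in an interval of length $2\omega$. Lemma 4.3(ii) gives $2\omega\ge-\log(6\sqrt\delta)$ for every $\delta>d(F)$.

(ii) Take $X=V$ with $q=\min\{p,\lfloor e^{4\omega}/130\rfloor\}$. For a unit vector $a$, the density of $a^\tau Z$ is at most $\sqrt2\,q$. So $|a^\tau Z|$ is stochastically larger than a uniform variable on $[0,1/(2\sqrt2\,q)]$. With Jensen's inequality and the variance bound of Lemma 4.4, this gives

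$$-\log(2\sqrt2\,e\,q)\le E\log|a^\tau Z|\le\tfrac12\log\frac{13}{6q}.$$

This interval has length $\frac12\log(52e^2q/3)\le\frac12\log(130q)\le2\omega$. If $c$ is its midpoint, then $O_{ug}(e^{2c}I_p)\le\omega$. Finally, $d(F)\le1/q\le\max\{1/p,260e^{-4\omega}\}$. □

**Proof of Theorem 2.5.** After standardization, $Z/\|Z\|$ is uniform on the sphere given $Z\ne0$. So $\ell$ is a finite constant. Lemma 4.3(ii) gives $6\sqrt\delta\ge1$ for every $\delta>d(F)$. □

**Proof of Proposition 3.1.** Choose $\theta_0$ with $d'=D_T(\theta_0)$ as close to $d$ as needed.

(i) Under $F_\varepsilon$, the depth of $\theta_0$ is at least $(1-\varepsilon)d'$. The depth of $\theta$ is at most $\varepsilon+P\{\|X\|\ge\|\theta\|\}$. If $\varepsilon<d/(1+d)$, we can take $(1-\varepsilon)d'>\varepsilon$, and the deepest points are then bounded uniformly in $H$.

(ii) Normalize $g$ so that $g(\infty)=1$. Each closed halfspace with $\theta_0$ on its boundary has $F_\varepsilon$-probability at least $(1-\varepsilon)d'$. Also $g\le0$ on $(-\infty,0]$ and $g\ge0$ on $[0,\infty)$. Hence $O_g(F_\varepsilon,\theta_0)\le1-(1-\varepsilon)d'$.

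Let $s^*$ be an upper bound for the scales. For $\|\theta\|=r$, the direction $a=-\theta/r$ gives

$$O_g(F_\varepsilon,\theta)\ge(1-\varepsilon)\Big[g\Big(\frac r{2s^*}\Big)P\{\|X\|\le r/2\}-P\{\|X\|>r/2\}\Big]-\varepsilon.$$

The right side does not depend on $H$ and tends to $1-2\varepsilon$ as $r\to\infty$. If $\varepsilon<d/(2+d)$, we can take $(1-\varepsilon)d'>2\varepsilon$, and the deepest points are again bounded uniformly in $H$. □

**Proof of Corollary 3.1.** The lower bound follows from Proposition 3.1(i), (2.1) and $d(F)\ge1/(p+1)$. For the upper bound, apply Lemma 4.4(i) to the distribution constructed in the proof of Theorem 2.1(ii). □
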